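# A short proof of the wavelet deconvolution rates for strongly mixing sequences

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of Chesneau's bound on the mean integrated squared error of the hard thresholding wavelet estimator in the convolution model. The unknown density is bounded and compactly supported, the noise is ordinary smooth of order $\delta$, the mixing coefficients are $O(e^{-cm^\theta})$, and the threshold constant is large enough. Dependence is handled by a one-step recursion for an exponential capped at $1$. No coupling, Bernstein inequality or spatial decay of the deconvolution kernel is used. The proof needs no assumption on joint densities or on derivatives of the Fourier transform of the noise, and it covers the Besov balls $B^s_{p,r}(M)$ with $s>(2\delta+1)(1/p-1/2)_+$, a wider range than the original one. We also reprove the bound for the linear estimator ($p\ge2$), requiring of the mixing coefficients only that they be summable.

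**Key words and phrases:** Deconvolution, Strong mixing, Wavelets, Hard thresholding, Oracle inequality.

**AMS 2000 Subject Classifications:** 62G07, 62G20.

## 1 Introduction

We observe $Y_1,\dots,Y_n$ from a strictly stationary process
$$Y_v=X_v+\epsilon_v,\qquad v\in\mathbb Z. \tag{1.1}$$
The sequences $(X_v)$ and $(\epsilon_v)$ are independent of each other. Each $X_v$ has the unknown density $f$, which is to be estimated, and each $\epsilon_v$ has the known density $g$.

For independent data, wavelet estimators of $f$ were studied in [13], [9] and [1]. For dependent data, see [5] and [16]. Chesneau [2] showed that, for ordinary smooth noise and exponentially decaying strong mixing coefficients, a hard thresholding estimator attains the rate of the independent case up to a logarithm. This is [2, Theorem 5.2], the main result that we reprove. Later work in the same direction includes [3] and [4]. We cite these two papers from memory, and our detailed comparison is with [2].

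The proof in [2] starts from a spatial decay estimate for the deconvolution kernel, imported from [9]. It derives second and fourth moment bounds from Davydov's inequality and a condition on joint densities. It then imports the Bernstein inequality of Rio [14] and Liebscher [10], which rests on coupling. Finally it splits the risk into six terms, with separate arguments for $p\ge2$ and $p<2$. We simplify this in two ways.

1. **One probabilistic estimate, proved directly.** The only probabilistic estimate needed for thresholding is a tail bound. We obtain it from the definition of strong mixing by following the expectation of $\min(1,e^{S_i-t})$ along partial sums $S_i$ (Lemma 6.2). This requires only the $\mathbb L^\infty$ and $\mathbb L^2$ norms of the kernel, which are read off its Fourier transform. The decay estimate and both moment bounds disappear, as do the hypotheses that supported them.

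2. **One sum for the risk.** The risk, including the bias from the discarded levels, is controlled by the single sum $\sum_{j,k}\min(\beta_{j,k}^2,\lambda_j^2)$ of wavelet coefficients truncated at the thresholds. Two geometric series bound this sum for all $p$ at once.

Several ingredients are classical. Iterating a covariance inequality along residue classes is done for exponential moments in [11], and for indicators of events in [12]. We add the cap at $1$, which keeps the error of each step of the order of the mixing coefficient. The resulting inequality is of the same kind as those of [14] and [10], and only its short proof is offered as a contribution. The sum above is the ideal risk of [8], used for deconvolution in [1], and the pointwise bound (6.4) is of the type found in [7]. Controlling fine-scale coefficients by $\sup f$ is a familiar device. For the linear estimator we pass through the empirical characteristic function, as in [15, Chapter 1] and [5].

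Sections 2, 3 and 4 fix the assumptions, the wavelets and the estimators. Section 5 states the two bounds, and Section 6 proves them.

## 2 Assumptions on the model

### 2.1 Assumptions on $f$ and $g$

We assume that, for some constants $\Omega,C_*>0$,
$$\operatorname{supp}f\subseteq[-\Omega,\Omega],\qquad \sup_{x}f(x)\le C_*. \tag{2.1}$$
Write $\mathcal F(h)(x)=\int h(y)e^{-ixy}dy$. Integrals without limits are over $\mathbb R$. The noise is ordinary smooth: for some $c_*,\delta>0$,
$$|\mathcal F(g)(x)|\ge c_*(1+x^2)^{-\delta/2},\qquad x\in\mathbb R. \tag{2.2}$$
In [2] it is also assumed that $\delta>1$ and that $\mathcal F(g)$ and its first two derivatives have prescribed behaviour [2, (2.3)]. We need neither assumption.

### 2.2 Dependence assumptions

For $m\ge1$, let
$$a_m=\sup\big\{|\mathbb P(E\cap E')-\mathbb P(E)\mathbb P(E')|:\ E\in\sigma(Y_v,\,v\le0),\ E'\in\sigma(Y_v,\,v\ge m)\big\}.$$
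For the linear estimator we assume
$$\sum_{m\ge1}a_m<\infty. \tag{2.3}$$
This follows from the condition $\sum_m m^\gamma a_m^\gamma<\infty$, $\gamma\in(0,1)$, of [2], because $a_m\le1$. For the thresholding estimator we assume, as in [2], that for some $\gamma,c,\theta>0$,
$$a_m\le\gamma\exp(-cm^\theta),\qquad m\ge1. \tag{2.4}$$
We do not assume the bound [2, (2.6)] on the density of $(Y_0,Y_m)$, or even that this density exists.

## 3 Wavelets and Besov balls

As in [2], let $\phi$ and $\psi$ be compactly supported Daubechies wavelets [6] of class $\mathcal C^\mu$, with $\mu>1+\delta$. Smoothness and compact support give the standard bound
$$|\mathcal F(\phi)(u)|+|\mathcal F(\psi)(u)|\le C(1+|u|)^{-\mu}. \tag{3.1}$$
For $w\in\{\phi,\psi\}$, put $w_{j,k}(x)=2^{j/2}w(2^jx-k)$. For $j\ge0$, let $\Lambda_j$ be the set of $k\in\mathbb Z$ for which the support of $\phi_{j,k}$ or $\psi_{j,k}$ meets $[-\Omega,\Omega]$. Then $|\Lambda_j|\le C2^j$.

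Fix an integer $\tau\ge0$, and set $\alpha_{j,k}=\int f\phi_{j,k}$ and $\beta_{j,k}=\int f\psi_{j,k}$. For each $\ell\ge\tau$ we have the orthonormal expansion in $\mathbb L^2(\mathbb R)$
$$f=\sum_{k\in\Lambda_\ell}\alpha_{\ell,k}\phi_{\ell,k}+\sum_{j\ge\ell}\sum_{k\in\Lambda_j}\beta_{j,k}\psi_{j,k}.$$
Hence the squared error on $[-\Omega,\Omega]$ of an estimator expanded in this system is at most the sum of the squared errors of its coefficients. In [2] the system is treated as a basis of $\mathbb L^2([-\Omega,\Omega])$. We use orthonormality only through the inequality just stated, which holds under either convention.

Let $s,M>0$ and $p,r\ge1$, and let $\|\cdot\|_p$ be the $\ell^p$ norm over $k\in\Lambda_j$. We write $f\in B^s_{p,r}(M)$ when
$$2^{\tau(1/2-1/p)}\|\alpha_{\tau,\cdot}\|_p+\Big(\sum_{j\ge\tau}\big(2^{j(s+1/2-1/p)}\|\beta_{j,\cdot}\|_p\big)^r\Big)^{1/r}\le M.$$
We use only the consequence
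$$\|\beta_{j,\cdot}\|_p\le C2^{-j(s+1/2-1/p)},\qquad j\ge\tau. \tag{3.2}$$
If (3.2) holds for some $p>2$, it holds for $p=2$, by Hölder's inequality and $|\Lambda_j|\le C2^j$.

## 4 Estimators

The estimators are those of [2]. For $w\in\{\phi,\psi\}$, define
$$(\mathcal Kw)_{j,k}(y)=\frac1{2\pi}\int\frac{\overline{\mathcal F(w_{j,k})(x)}}{\mathcal F(g)(x)}e^{-ixy}dx, \tag{4.1}$$
and
$$\hat\alpha_{j,k}=\frac1n\sum_{v=1}^n(\mathcal K\phi)_{j,k}(Y_v),\qquad \hat\beta_{j,k}=\frac1n\sum_{v=1}^n(\mathcal K\psi)_{j,k}(Y_v).$$

The linear estimator is
$$\hat f^L=\sum_{k\in\Lambda_{j_0}}\hat\alpha_{j_0,k}\phi_{j_0,k},\qquad 2^{j_0}\le n^{1/(2s+2\delta+1)}<2^{j_0+1}. \tag{4.2}$$

For the hard thresholding estimator, put
$$\rho_n=\sqrt{\frac{(\ln n)^{1+1/\theta}}{n}},\qquad \lambda_j=2^{\delta j}\rho_n,\qquad 2^{j_1}\le\rho_n^{-2/(2\delta+1)}<2^{j_1+1}.$$
The definition of the integer $j_1$ says exactly that
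$$j\le j_1\iff 2^j\lambda_j^2\le1. \tag{4.3}$$
Given $\kappa>0$, set $\tilde\beta_{j,k}=\hat\beta_{j,k}\mathbb I_{\{|\hat\beta_{j,k}|\ge\kappa\lambda_j\}}$ and
$$\hat f^H=\sum_{k\in\Lambda_\tau}\hat\alpha_{\tau,k}\phi_{\tau,k}+\sum_{j=\tau}^{j_1}\sum_{k\in\Lambda_j}\tilde\beta_{j,k}\psi_{j,k}. \tag{4.4}$$
(The range of $k$ is printed as $0,\dots,2^j-1$ in [2, (4.4)], but it is $\Lambda_j$ in the proof given there.)

## 5 Upper bounds

**Theorem 5.1 (Linear estimator).** *Assume (2.1), (2.2) and (2.3). Let $s>0$, $p\ge2$, $r\ge1$ and $M>0$. There is a constant $C$ such that, for all $n\ge2$ and $f\in B^s_{p,r}(M)$,*
$$\mathbb E\int_{-\Omega}^{\Omega}(\hat f^L-f)^2\le Cn^{-2s/(2s+2\delta+1)}.$$

**Theorem 5.2 (Hard thresholding estimator).** *Assume (2.1), (2.2) and (2.4). There is a constant $\kappa_0$, depending only on $C_*,c_*,\delta,c,\theta$ and the wavelets, with the following property. Let $\kappa\ge\kappa_0$, $p,r\ge1$, $M>0$ and*
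$$s>(2\delta+1)\Big(\frac1p-\frac12\Big)_+. \tag{5.1}$$
*Then there is a constant $C$ such that, for all $n\ge2$ and $f\in B^s_{p,r}(M)$,*
$$\mathbb E\int_{-\Omega}^{\Omega}(\hat f^H-f)^2\le C\left(\frac{(\ln n)^{1+1/\theta}}{n}\right)^{2s/(2s+2\delta+1)}.$$

These statements contain Theorems 5.1 and 5.2 of [2], with the same estimators and rates. For $p\ge2$, condition (5.1) reads $s>0$. For $p<2$, it is weaker than the condition $s>(2\delta+1)/p$ of [2]. We do not claim that the power of the logarithm is optimal.

## 6 Proofs

The letter $C$ stands for constants that may depend on the fixed parameters above, but not on $n$, $j$, $k$ or $f$. We take $n\ge3$ and so large that the relevant level, $j_0$ or $j_1$, is at least $\tau$. For the finitely many other $n$, the estimators are bounded by a constant (Lemma 6.1), and so is $f$.

### 6.1 Auxiliary results

**Lemma 6.1.** *Assume (2.1) and (2.2). There is a constant $C_0$, depending only on $C_*,c_*,\delta$ and the wavelets, such that for $w\in\{\phi,\psi\}$, $j\ge0$ and $k\in\mathbb Z$, the function $K=(\mathcal Kw)_{j,k}$ is real and*
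$$\mathbb EK(Y_0)=\int fw_{j,k},\qquad \sup|K|\le C_02^{j(\delta+1/2)},\qquad \mathbb EK(Y_0)^2\le C_0^22^{2\delta j}.$$

**Proof.** Put $G_j(u)=\overline{\mathcal F(w)(u)}/\mathcal F(g)(2^ju)$. Substituting $x=2^ju$ in (4.1), and using (2.2) and (3.1), we get
$$K(y)=\frac{2^{j/2}}{2\pi}\int G_j(u)e^{iku}e^{-i2^juy}du,\qquad |G_j(u)|\le C2^{\delta j}(1+|u|)^{\delta-\mu}. \tag{6.1}$$
The function $K$ is real because $G_j(-u)=\overline{G_j(u)}$. Since $\mu-\delta>1$, the $\mathbb L^1$ and $\mathbb L^2$ norms of $G_j$ are at most $C2^{\delta j}$. The first norm gives the bound on $\sup|K|$. The density $f\star g$ of $Y_0$ is at most $C_*$, so Plancherel's identity gives
$$\mathbb EK(Y_0)^2\le C_*\int K^2=\frac{C_*}{2\pi}\int|G_j|^2\le C2^{2\delta j}.$$
Finally, $\mathbb Ee^{-ixY_0}=\mathcal F(f)(x)\mathcal F(g)(x)$. By (4.1), Fubini and Plancherel, $\mathbb EK(Y_0)=\frac1{2\pi}\int\overline{\mathcal F(w_{j,k})}\,\mathcal F(f)=\int fw_{j,k}$. $\square$

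Mixing enters only through the following classical inequality (see [15, Chapter 1]). Let $\xi$ be a function of $(Y_v)_{v\le\ell}$ and $\zeta$ a function of $(Y_v)_{v\ge\ell+m}$, with values in intervals of lengths $b$ and $b'$. Then
$$|\operatorname{Cov}(\xi,\zeta)|\le bb'a_m. \tag{6.2}$$
Indeed, after adding constants we may take the intervals to be $[0,b]$ and $[0,b']$. Then $\operatorname{Cov}(\xi,\zeta)=\int_0^b\int_0^{b'}\operatorname{Cov}(\mathbb I_{\{\xi>x\}},\mathbb I_{\{\zeta>y\}})\,dy\,dx$, and the integrand is at most $a_m$ in absolute value, by stationarity.

**Lemma 6.2.** *Let $U_v=h(Y_v)$, where $h$ is real and measurable, $|h|\le1$, $\mathbb EU_0=0$ and $\mathbb EU_0^2\le\sigma^2$. For all integers $m,n\ge1$ and all $t>0$,*
$$\mathbb P\Big(\Big|\sum_{v=1}^nU_v\Big|\ge mt\Big)\le2e^{(1+n/m)\sigma^2}\big(me^{-t}+3na_m\big).$$

**Proof.** Let $v_1<\dots<v_N$ be a residue class of $\{1,\dots,n\}$ modulo $m$, so that $N\le1+n/m$. For $0\le i\le N$, put
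$$S_i=U_{v_1}+\dots+U_{v_i},\qquad W_i=\min(1,e^{S_i-t}),\qquad \xi_i=W_i\,\mathbb I_{\{W_i<1\}}.$$
Then
$$W_i\le W_{i-1}+\xi_{i-1}\big(e^{U_{v_i}}-1\big), \tag{6.3}$$
because the right side equals $1$ if $W_{i-1}=1$, and equals $e^{S_i-t}$ otherwise.

The variable $\xi_{i-1}\in[0,1]$ is a function of $(Y_v)_{v\le v_i-m}$, and $e^{U_{v_i}}\in[0,3]$. Also $\mathbb Ee^{U_{v_i}}-1\le\sigma^2$, since $e^u\le1+u+u^2$ on $[-1,1]$. Taking expectations in (6.3), and using (6.2) and $\xi_{i-1}\le W_{i-1}$, we obtain
$$\mathbb EW_i\le(1+\sigma^2)\,\mathbb EW_{i-1}+3a_m.$$
Since $W_0=e^{-t}$, it follows that
$$\mathbb P(S_N\ge t)\le\mathbb EW_N\le e^{N\sigma^2}(e^{-t}+3Na_m).$$
The same bound holds for $-S_N$. If $|\sum_{v=1}^nU_v|\ge mt$, then $|S_N|\ge t$ for one of the classes. There are at most $m$ classes and their sizes add up to $n$, so a union bound finishes the proof. $\square$

**Proposition 6.1.** *Assume (2.1), (2.2) and (2.4). Put $A=\max(1,5/c)$ and $\kappa_0=40C_0A^{1/\theta}$. For $\tau\le j\le j_1$ and $k\in\Lambda_j$,*
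$$\mathbb P\big(|\hat\beta_{j,k}-\beta_{j,k}|\ge\kappa_0\lambda_j/2\big)\le Cn^{-3},$$
*and likewise for $\hat\alpha_{j,k}-\alpha_{j,k}$.*

**Proof.** Let $K=(\mathcal K\psi)_{j,k}$, or $K=(\mathcal K\phi)_{j,k}$ for the second claim. Put
$$U_v=\frac{\rho_n}{2C_02^{\delta j}}\big(K(Y_v)-\mathbb EK(Y_0)\big),\qquad\text{so that}\qquad \hat\beta_{j,k}-\beta_{j,k}=\frac{2C_0\lambda_j}{n\rho_n^2}\sum_{v=1}^nU_v.$$
By Lemma 6.1 and (4.3), $|U_v|\le2^{j/2}\rho_n\le1$ and $\mathbb EU_0^2\le\rho_n^2\le1$. Apply Lemma 6.2 with $\sigma=\rho_n$, $t=5\ln n$ and $m=\lceil(A\ln n)^{1/\theta}\rceil$. These choices give
$$a_m\le\gamma n^{-5},\qquad (1+n/m)\rho_n^2\le1+\ln n,\qquad mt\le10A^{1/\theta}n\rho_n^2.$$
By the last inequality, the event in the statement implies $|\sum_vU_v|\ge mt$. By the first two, its probability is at most $2en(m+3\gamma n)n^{-5}\le Cn^{-3}$. $\square$

### 6.2 Proofs of the main results

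**Proof of Theorem 5.1.** Take $j=j_0$ and $w=\phi$ in (6.1), and put
$$\Delta(u)=\frac1n\sum_{v=1}^n\big(e^{-i2^juY_v}-\mathbb Ee^{-i2^juY_0}\big).$$
Applying (6.2) to real and imaginary parts gives $\mathbb E|\Delta(u)|^2\le(1+16\sum_ma_m)/n$ for every $u$. With $I_l=[2\pi l,2\pi(l+1))$, formula (6.1) gives
$$\hat\alpha_{j,k}-\alpha_{j,k}=\frac{2^{j/2}}{2\pi}\sum_{l\in\mathbb Z}\int_{I_l}G_j(u)\Delta(u)e^{iku}du.$$
Minkowski's inequality in $l$, followed by Bessel's inequality on each $I_l$, yields
$$\Big(\sum_k\mathbb E(\hat\alpha_{j,k}-\alpha_{j,k})^2\Big)^{1/2}\le C2^{j/2}\sum_l\Big(\int_{I_l}|G_j|^2\,\mathbb E|\Delta|^2\Big)^{1/2}\le\frac{C2^{j(\delta+1/2)}}{\sqrt n}\sum_l(1+|l|)^{\delta-\mu}.$$
The last series converges. By (3.2) with $p=2$, the levels $j\ge j_0$ contribute at most $C2^{-2sj_0}$. The risk is therefore at most $C(2^{j_0(2\delta+1)}/n+2^{-2sj_0})$, and (4.2) gives the result. $\square$

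**Proof of Theorem 5.2.** Take $\kappa_0$ from Proposition 6.1.

*Step 1: an oracle inequality.* Let $\tau\le j\le j_1$. On the event $|\hat\beta_{j,k}-\beta_{j,k}|<\kappa\lambda_j/2$,
$$|\tilde\beta_{j,k}-\beta_{j,k}|\le\min(|\beta_{j,k}|,2\kappa\lambda_j). \tag{6.4}$$
Indeed, if $\hat\beta_{j,k}$ is kept, the error is less than $\kappa\lambda_j/2\le|\beta_{j,k}|$. If it is discarded, the error is $|\beta_{j,k}|<2\kappa\lambda_j$. On the corresponding events for $\hat\alpha_{\tau,k}$, the scaling coefficients contribute at most $C\lambda_\tau^2\le C\rho_n^2$ in total.

Each of these events fails with probability at most $Cn^{-3}$, by Proposition 6.1. By Lemma 6.1, the squared error of an estimated coefficient never exceeds $4C_0^22^{j_1(2\delta+1)}\le Cn$. There are at most $C2^{j_1}\le Cn$ such coefficients. The failures therefore contribute at most $C/n\le C\rho_n^2$ to the risk.

For $j>j_1$ the error is $|\beta_{j,k}|$. By (2.1) and (4.3),
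$$|\beta_{j,k}|\le C_*2^{-j/2}\int|\psi|\le C\lambda_j,$$
so this error is also at most $C\min(|\beta_{j,k}|,\lambda_j)$. Summing over all coefficients gives
$$\mathbb E\int_{-\Omega}^{\Omega}(\hat f^H-f)^2\le C\Big(\rho_n^2+\sum_{j\ge\tau}\sum_{k\in\Lambda_j}\min(\beta_{j,k}^2,\lambda_j^2)\Big). \tag{6.5}$$

*Step 2: summation.* By the remark after (3.2), we may assume $p\le2$. Condition (5.1) then says that
$$\eta:=sp-(2\delta+1)(1-p/2)>0.$$
Each term of the double sum in (6.5) is at most $\lambda_j^2$, and also at most $\lambda_j^{2-p}|\beta_{j,k}|^p$. Hence, by $|\Lambda_j|\le C2^j$ and (3.2),
$$\sum_{k\in\Lambda_j}\min(\beta_{j,k}^2,\lambda_j^2)\le C\min\big(\rho_n^22^{j(2\delta+1)},\ \rho_n^{2-p}2^{-j\eta}\big).$$
Let $D=\rho_n^{-2/(2s+2\delta+1)}$. Use the first bound when $2^j\le D$ and the second when $2^j>D$. The two geometric series add up to at most
$$C\big(\rho_n^2D^{2\delta+1}+\rho_n^{2-p}D^{-\eta}\big)=2C\rho_n^{4s/(2s+2\delta+1)}.$$
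Since $\rho_n\le1$, the term $\rho_n^2$ in (6.5) is at most $\rho_n^{4s/(2s+2\delta+1)}$ as well. This is the rate stated in the theorem. $\square$
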